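\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\nn}{\mathcal N}
\newcommand{\ff}{\mathcal F}
\newcommand{\one}{\mathbf 1}
\newcommand{\Tr}{\operatorname{Tr}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{hyp}[thm]{Hypothesis}

\begin{document}

\title[Sharp Wegner exponent for heavy tails]{The sharp Wegner exponent for
the Anderson model with heavy-tailed H\"older randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the nearest neighbour Anderson model on $\ZZ^d$ with an
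$\alpha$-H\"older single site law, $0<\alpha<1$. Dolai and Krishna obtained
Poisson limits at the scale $L^{-d/\alpha}$ at localized energies where the
upper $\alpha$-derivative of the integrated density of states is positive and
finite. We show that this derivative vanishes at every energy, and we find the
exponent that replaces $\alpha$. If the law has tails $O(t^{-p})$, then the
integrated density of states is locally H\"older of every order below
$\min\{1,\alpha+dp\}$, and locally Lipschitz if $p>(1-\alpha)/d$. For each
$0<p<(1-\alpha)/d$ we construct such a law for which the local exponent equals
$\alpha+dp$ on a Cantor set of energies. At large disorder the eigenvalue counts
at these energies have Poisson limits in windows of length
$L^{-d/(\alpha+dp)+o(1)}$.
\end{abstract}

\maketitle
\tableofcontents

\noindent{\bf AMS MSC:} 82B44, 47B80, 81Q10

\section{The Model}

Let $d\ge1$ and let
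\begin{equation}\label{model}
(Hf)(x)=(\Delta f)(x)+\omega_xf(x),\qquad (\Delta f)(x)=\sum_{y\sim x}f(y),
\end{equation}
act on $\ell^2(\ZZ^d)$. Here $y\sim x$ means that $x,y$ are nearest neighbours,
and the $\omega_x$ are independent with common law $\mu$. We write $H_\Lambda$
for the compression of $H$ to $\Lambda\subset\ZZ^d$ and
$G_\Lambda(z)=(H_\Lambda-z)^{-1}$. A box is a product of finite intervals of
integers, and $\Lambda_L=[-L,L]^d\cap\ZZ^d$.

\begin{hyp}\label{hyp1}
There are $0<\alpha<1$ and $K<\infty$ such that $\mu(I)\le K|I|^\alpha$ for
every interval $I$.
\end{hyp}

The second hypothesis is used only for the Poisson limits.

\begin{hyp}\label{hyp2}
There are $0<s<1$ and $C,c>0$ such that
$\EE|G_\Lambda(x,y;z)|^s\le Ce^{-c|x-y|}$ for all cubes $\Lambda$, all
$x,y\in\Lambda$ and all $z\in\CC^+$.
\end{hyp}

It holds at large disorder, that is, when $K$ is small in terms of $d$ and
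$\alpha$ (Aizenman--Molchanov \cite{AM}; see the remark after Lemma~\ref{det}).
We consider the counting measures and the density of states measure
\[
\xi_L(I)=\Tr\one_I(H_{\Lambda_L}),\quad
\zeta_L(I)=\Tr\big(\one_{\Lambda_L}\one_I(H)\big),\quad
\nn(I)=\EE\langle\delta_0,\one_I(H)\delta_0\rangle .
\]
The distribution function of $\nn$ is the integrated density of states (IDS).
Its upper $\alpha$-derivative is
\[
D^\alpha_\nn(E)=\limsup_{\epsilon\downarrow0}
(2\epsilon)^{-\alpha}\nn((E-\epsilon,E+\epsilon)).
\]

For laws with a bounded density, Poisson statistics at the scale $L^{-d}$ is due
to Minami \cite{M}, and Germinet--Klopp \cite{GK} treated unfolded eigenvalues.
Under Hypothesis~\ref{hyp1} one has the Wegner estimate
$\nn(I)\le C|I|^\alpha$; see Krishna \cite{K}, Combes--Hislop--Klopp \cite{CHK}
and Combes--Germinet--Klein \cite{CGK}. Dolai--Krishna \cite{DK} therefore
counted eigenvalues in the windows $E+(2L+1)^{-d/\alpha}I$. For $E$ in the
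localized regime with $0<D^\alpha_\nn(E)<\infty$, and $I$ symmetric, they found
a Poisson limit with mean $D^\alpha_\nn(E)|I|^\alpha$ along a subsequence. Their
example has no hopping term, and they point out that with hopping they cannot
guarantee $D^\alpha_\nn(E)>0$.

In one dimension the IDS is often smoother than $\mu$; see Simon--Taylor
\cite{ST} and Campanino--Klein \cite{CK}. The closest earlier work is that of
Bourgain \cite{B1,B2}. For $d=1$ and bounded H\"older potentials he showed that
the IDS is smooth, and obtained Poisson statistics at the usual scale. Han
\cite{Han} has since obtained Poisson statistics for Bernoulli potentials in one
dimension. In higher dimensions, Dolai--Krishna--Mallick \cite{DKM} proved
smoothness of the IDS in the localized regime for smooth densities.
Disertori--Fresta--Schonlau \cite{DFS} treated heavy tails at strong disorder,
under integrability conditions on the characteristic function of the potential.
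These results do not give the best exponent in the Wegner estimate for a
H\"older law with prescribed tails. We determine it here, in every dimension.

Put $\langle t\rangle=1+|\lfloor t\rfloor|$, so that
$|t|\le\langle t\rangle\le|t|+2$. For an integer $\ell$ let
\[
\Pi=\prod_{x\in\Lambda_\ell\setminus\{0\}}\langle\omega_x\rangle .
\]
Our main theorem bounds the local Lipschitz constant of the IDS by a power of
this product. The main case is $k=d$; smaller $k$ serve for sites near the
boundary of a box.

\begin{thm}\label{main}
Assume Hypothesis~\ref{hyp1}. Let $1\le k\le d$, $\gamma>(1-\alpha)/k$ and
$E_0>0$. There are $\ell$ and $C$, depending only on $d,\alpha,K,k,\gamma,E_0$,
with the following property. If $\Lambda$ is $\ZZ^d$ or a box containing
$\pm\ell e_1,\dots,\pm\ell e_k$, then
\begin{equation}\label{mainest}
\EE\big[\one_{\{\Pi\le T\}}\langle\delta_0,\one_I(H_\Lambda)\delta_0\rangle\big]
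\le C\,\EE\min\big\{|I|^\alpha,\ \min(\Pi,T)^\gamma|I|\big\}
\end{equation}
for all intervals $I\subset[-E_0,E_0]$ and all $1\le T\le\infty$.
\end{thm}

\begin{cor}\label{cor}
Assume Hypothesis~\ref{hyp1}. Let $E\in\RR$ and let $I$ be a bounded interval.
\begin{enumerate}
\item[(a)] The measure $\nn$ is absolutely continuous and $D^\alpha_\nn(E)=0$.
Both $\xi_L$ and $\zeta_L$, evaluated on $E+(2L+1)^{-d/\alpha}I$, tend to $0$ in
mean.
\item[(b)] Suppose also that, for some $p>0$,
\begin{equation}\label{tail}
\PP(|\omega_0|>t)=O(t^{-p}),\qquad t\to\infty .
\end{equation}
For every $0<\kappa'<\min\{1,\alpha+dp\}$ the IDS is locally
$\kappa'$-H\"older, and $\xi_L,\zeta_L$, evaluated on $E+(2L+1)^{-d/\kappa'}I$,
tend to $0$ in mean. If $\alpha+dp>1$, the IDS is locally Lipschitz.
\end{enumerate}
\end{cor}

So for the operator \eqref{model} with $\alpha<1$, the limit at the scale of
\cite{DK} is always the empty process. The following examples show that the
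exponents in Corollary~\ref{cor} cannot be raised. Let $\mu_0$ be the natural
probability measure on the Cantor set $\mathcal C\subset[0,1]$ generated by two
contractions of ratio $2^{-1/\alpha}$. For $p>0$ let
\begin{equation}\label{mup}
d\mu_p=\tfrac12\,d\mu_0+c_p\sum_{j\ge1}2^{-jp}\,\one_{[2^j,2^j+1]}(|t|)\,dt,
\end{equation}
with $c_p$ chosen to give total mass one.

\begin{thm}\label{sharp}
Let $0<\alpha<1$, $p>0$ and $\kappa=\alpha+dp<1$. Let $\lambda>0$ and let
$\omega_0/\lambda$ have the law $\mu_p$. Then Hypothesis~\ref{hyp1} and
\eqref{tail} hold, and for every $E\in\lambda\mathcal C$ we have the following.
\begin{enumerate}
\item[(a)] There is $c>0$ such that, as $\epsilon\downarrow0$,
\[
c\,\epsilon^{\kappa}\le\nn([E-\epsilon,E+\epsilon])\le\epsilon^{\kappa-o(1)} .
\]
In particular the density of $\nn$ is unbounded near $E$.
\item[(b)] If $\lambda$ is large, Hypothesis~\ref{hyp2} holds. In that case fix
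$\tau>0$ and choose $I_L=[E-\epsilon_L,E+\epsilon_L]$ with
$|\Lambda_L|\,\nn(I_L)=\tau$. Then $\epsilon_L=L^{-d/\kappa+o(1)}$, and
$\xi_L(I_L)$ and $\zeta_L(I_L)$ converge in distribution to a Poisson variable
with mean $\tau$.
\end{enumerate}
\end{thm}

Without a tail condition, $D^\alpha_\nn$ can vanish arbitrarily slowly.

\begin{prop}\label{norate}
Let $0<\alpha<1$ and let $\phi(\epsilon)\to0$ as $\epsilon\downarrow0$. There is
a law satisfying Hypothesis~\ref{hyp1} such that
$\nn([E-\epsilon,E+\epsilon])\ge\phi(\epsilon)\epsilon^\alpha$ for all
$E\in\mathcal C$ and all small $\epsilon$.
\end{prop}

Thus $(1-\alpha)/d$ is the critical tail exponent for local boundedness of the
density of states, and every exponent between $\alpha$ and $1$ is the exponent
of a Poisson scale. We do not decide whether the IDS is always locally H\"older
of the endpoint order $\alpha+dp$ when $\alpha+dp\le1$.

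\section{Ideas of Proofs}

The exponent has a simple origin. Suppose that all $2d$ neighbours of the origin
carry a potential of size $t$, half of them with each sign. In the examples this
has probability of order $t^{-2dp}$. The first order shifts of the level
$\omega_0$ cancel, so the level moves by only $O(t^{-2})$. At the resolution
$\epsilon=t^{-2}$ we therefore see the model without hopping, with probability
of order $\epsilon^{dp}$. The mechanism is related to the finite clusters that
cause jumps of the IDS in quantum percolation \cite{CCFST}.

The work lies in showing that nothing is cheaper. Write
$G_\Lambda(0,0;E)^{-1}=\omega_0-E-F$. We prove that the characteristic function
of $F$, at frequencies of order $R^2$, is negligible unless $\Pi$ is about
$R^{2d}$ or larger. To this end we express $e^{-iF|u_0|^2}$ as an oscillatory
Gaussian integral over a field $u_x\in\CC$, as in the supersymmetric method
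\cite{CK}. We then decompose according to the dyadic size $R_x$ of each $|u_x|$.

If few of the $R_x$ are large, the field must die out in each of the $2d$
coordinate directions. The phase can then be stationary only if each direction
contains potentials whose product is about $R$ or more. This is a weighted form
of the cone property of lattice Schr\"odinger equations (compare Li--Zhang
\cite{LZ}).

If many of the $R_x$ are large, we average over $\omega$. Each pair of adjacent
sites gains a small power of $R_xR_y$, and the gains multiply over the volume of
a cube. The losses come from its surface, so the gains win for a suitable cube.
The two-site gain is an uncertainty principle in the spirit of
Shubin--Vakilian--Wolff \cite{SVW}. We derive it from flattening in $SL_2(\RR)$,
the tool that Bourgain \cite{B1} used in one dimension.

\section{Preliminaries}

Hypothesis~\ref{hyp1} is assumed from now on, and $s=\alpha/2$ except where
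Hypothesis~\ref{hyp2} is invoked. Since $\mu$ has no atoms, for fixed real $E$
all finite matrices $H_U-E$ are almost surely invertible. For a finite
$\Lambda\ni0$ put $\Lambda'=\Lambda\setminus\{0\}$, and let $v$ be the indicator
of the neighbours of $0$ in $\Lambda'$. Then
\[
X(z):=G_\Lambda(0,0;z)^{-1}=\omega_0-z-F(z),\qquad
F(z)=v\cdot G_{\Lambda'}(z)v .
\]
We begin with a form of spectral averaging.

\begin{lemma}\label{average}
For finite $\Lambda\ni0$ and $I=[E-\epsilon,E+\epsilon]$,
\begin{equation}\label{avg}
\langle\delta_0,\one_I(H_\Lambda)\delta_0\rangle\le
4\epsilon\int_\RR\frac{\one_{\{|X(E')|\le\epsilon\}}}{(E'-E)^2+\epsilon^2}\,dE' .
\end{equation}
Consequently, for every interval $I$,
\begin{equation}\label{wegner}
\EE_{\omega_0}\langle\delta_0,\one_I(H_\Lambda)\delta_0\rangle\le4\pi K|I|^\alpha .
\end{equation}
The same holds with periodic boundary conditions, and $\nn(I)\le4\pi K|I|^\alpha$.
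\end{lemma}

\begin{proof}
Let $\varrho_t$ be the spectral measure of $\delta_0$ when $\omega_0$ is replaced
by $\omega_0+t$. It has mass $1/|X'(E')|$ at each solution of $X(E')=-t$. Hence
$\int_{-\epsilon}^\epsilon\varrho_t\,dt$ has density
$\one_{\{|X(E')|\le\epsilon\}}$. At $z=E+i\epsilon$ we have
$\Im X\le-\epsilon$, and so $\Im X^{-1}\le4\Im(X+t)^{-1}$ for $|t|\le\epsilon$.
Averaging over $t$ and using $\varrho_0(I)\le2\epsilon\Im X(z)^{-1}$ gives
\eqref{avg}, and \eqref{wegner} follows. The argument applies equally to the
periodic matrix. Finally $H_{\Lambda_L}\to H$ in the strong resolvent sense, so
upper bounds on open intervals pass to $H$ by Fatou's lemma.
\end{proof}

For a square matrix $\Gamma$, let $Z(\Gamma)\ge1$ be the sum of the absolute
values of its principal minors, the empty minor included.

\begin{lemma}\label{det}
Let $W\subset\Lambda$ be finite sets, $z\in\CC$, and let $\Gamma$ be the
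restriction of $G_\Lambda(z)$ to $W\times W$. Then
$\EE Z(\Gamma)^s\le C(|W|,\alpha,K)$. The entries of $\Gamma$ are bounded by
$2Z(\Gamma)$. If $z$ is real, all minors of $\Gamma$ are bounded by $Z(\Gamma)$.
\end{lemma}

\begin{proof}
Hypothesis~\ref{hyp1} gives
$\sup_{w\in\CC}\EE|\omega_0-w|^{-s}\le2(2^\alpha K)^{1/2}$. The principal minor
on $\{x_1,\dots,x_n\}$ equals
\[
\prod_{j=1}^nG_{\Lambda\setminus\{x_1,\dots,x_{j-1}\}}(x_j,x_j;z)
=\prod_{j=1}^n(\omega_{x_j}-w_j)^{-1},
\]
where $w_j$ does not depend on $\omega_{x_1},\dots,\omega_{x_j}$. Integrating
over $\omega_{x_1},\omega_{x_2},\dots$ in turn proves the moment bound. Since
$\Gamma$ is symmetric, $\Gamma_{xx}\Gamma_{yy}-\Gamma_{xy}^2$ is a principal
minor, which gives the bound on the entries. If $\Gamma$ is real with
eigenvalues $\lambda_j$, every minor is at most
$\prod_j\max(1,|\lambda_j|)\le|\det(1+i\Gamma)|\le Z(\Gamma)$.
\end{proof}

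We remark that the first bound of this proof, together with the identity
\[
G_\Lambda(x,y)=-G_\Lambda(x,x)\sum_{x'\sim x}G_{\Lambda\setminus\{x\}}(x',y),
\qquad x\ne y,
\]
gives Hypothesis~\ref{hyp2} by iteration when $4d(2^\alpha K)^{1/2}<1$. No
moment condition is needed for this.

The one deep result that we quote is the flattening lemma of
Boutonnet--Ioana--Salehi Golsefidy \cite[Lemma 4.1]{BISG}, which rests on
\cite{BdS,dS}. We state it for $PSL_2(\RR)$, realized as a matrix group with the
Hilbert--Schmidt metric. Let $P_\rho$ be the $L^1$-normalized indicator of the
$\rho$-ball about the identity. Let $\mathsf H^{(r)}$ denote the
$r$-neighbourhood of a subgroup $\mathsf H$.

\begin{lemma}[\cite{BISG}]\label{flat}
For $a_1,a_2>0$ there is $c>0$ such that the following holds for all small
$\rho$. Let $\sigma$ be a symmetric probability measure supported in the
$\rho^{-c}$-ball about the identity. Suppose that
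$\|\sigma*P_\rho\|_2\ge\rho^{-a_1}$, and that
$\sigma*\sigma(\mathsf H^{(r)})\le\rho^{-c}r^{a_2}$ for all $r\ge\rho$ and all
proper closed connected subgroups $\mathsf H$. Then
$\|\sigma*\sigma*P_\rho\|_2\le\rho^c\|\sigma*P_\rho\|_2$.
\end{lemma}

Fix a smooth radial nonincreasing function $\varphi$ on $\CC$ that equals $1$
for $|u|\le1$ and $0$ for $|u|\ge2$. Put $\varphi_1=\varphi$ and
$\varphi_R(u)=\varphi(u/R)-\varphi(2u/R)$ for $R=2,4,8,\dots$. For $R\ge2$ the
function $\varphi_R$ is supported in $R/2\le|u|\le2R$. Let $\ff$ be the unitary
operator on $L^2(\CC)$ with kernel $\pi^{-1}e^{2i\Re(\bar uu')}$. Functions are
identified with multiplication operators.

\begin{lemma}\label{twosite}
There is $\delta=\delta(\alpha)\in(0,1)$ with the following property. Let
$\nu_1,\nu_2$ be measures on $[0,1]$ with $\nu_j(I)\le K|I|^\alpha$ for all
intervals $I$, and let $g_j(u)=\int e^{it|u|^2}d\nu_j(t)$. Then for all dyadic
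$R_1,R_2\ge1$,
\[
\|\varphi_{R_1}g_1\,\ff\,g_2\varphi_{R_2}\|\le C(\alpha,K)\,(R_1R_2)^{-\delta}.
\]
\end{lemma}

\begin{proof}
Call the operator $\mathcal T$. By transposition we may assume
$R:=R_1\ge R_2$. We may also assume that $R$ is large and
$\|\mathcal T\|\ge1/R$.

\emph{Step 1: passage to the group.} Put
\[
n(t)=\begin{pmatrix}1&t\\0&1\end{pmatrix},\quad
\bar n(t)=\begin{pmatrix}1&0\\t&1\end{pmatrix},\quad
\mathsf a(y)=\begin{pmatrix}y&0\\0&1/y\end{pmatrix}\quad(y>0).
\]
The oscillator representation $U$ of $SL_2(\RR)$ on $L^2(\CC)$ (see \cite{HT})
is unitary and satisfies
\[
U(n(t))=e^{it|u|^2},\quad U(\bar n(-t))=\ff e^{it|u|^2}\ff^{-1},\quad
U(\mathsf a(y))f(u)=yf(yu).
\]
Its Lie algebra acts by linear combinations of the operators $u^i\partial^j$
with $|i|+|j|\le2$, in real coordinates. We have
$g_1\ff g_2\ff^{-1}=U(\sigma_1)$, where $\sigma_1$ is the image of
$\nu_1\times\nu_2$ under $(t_1,t_2)\mapsto n(t_1)\bar n(-t_2)$. Set
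$W=U(\sigma_1)U(\sigma_1)^*=U(\sigma)$, where
$\sigma=\sigma_1*\check\sigma_1$.

The operator $\mathcal T$ is compact, so there are unit vectors $f,f'$ with
$\mathcal Tf'=\|\mathcal T\|f$ and $\mathcal T^*f=\|\mathcal T\|f'$. Put
$f_1=\varphi_Rf$. Then $\|f_1\|\le1$ and
\begin{equation}\label{TW}
\|\mathcal T\|^2=\|\mathcal T^*f\|^2\le\langle f_1,Wf_1\rangle .
\end{equation}
Moreover $f_1=\|\mathcal T\|^{-1}\varphi_R^2g_1\ff(g_2\varphi_{R_2}f')$. The
derivatives of order $j$ of $\varphi_R^2g_1$ are $O(R^j)$, and the last factor
has frequencies $O(R)$. Hence $\|u^i\partial^jf_1\|\le CR^3$ for $|i|+|j|\le2$.
With $\rho=R^{-4}$ this gives
\begin{equation}\label{cont}
\|U(g)f_1-f_1\|\le CR^{-1}\quad\text{for $g$ within $O(\rho)$ of the identity}.
\end{equation}

\emph{Step 2: flattening.} Replace each $\nu_j$ by the probability measure
$\nu_j'$ proportional to $\nu_j+dt$ on $[0,1]$. The construction above then gives
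a symmetric probability measure $\sigma_0$ with $\sigma\le C\sigma_0$. We claim
that, in $PSL_2(\RR)$,
\begin{equation}\label{escape}
\sigma_0^{*m}(\mathsf H^{(r)})\le C_mr^{\alpha/2}
\end{equation}
for every $m\ge1$ and every proper closed connected subgroup $\mathsf H$.

Such a subgroup is solvable, so it fixes a line $\CC z\subset\CC^2$, $|z|=1$. A
sample of $\sigma_0^{*m}$ has the form $g=n(t_1)\bar n(-t_2)h$, where $h$ is
bounded and independent of $t_1,t_2$. If $g\in\mathsf H^{(r)}$, then
$|\det(z,gz)|\le C_mr$. With $z'=hz$ and $w=(-z_2,z_1)$,
\[
\det(z,gz)=w_1z_1'+w_2z_2'+t_1w_1z_2'-t_2w_2z_1'-t_1t_2w_1z_1' .
\]
The coefficients determine $w\otimes z'$ linearly, so one of them has modulus at
least $c_m>0$. For complex $A,B$, not both zero, we have
\[
\nu_j'\{t:|At+B|\le\eta\max(|A|,|B|)\}\le C\eta^\alpha .
\]
Applying this in each variable, with $\eta$ of order $r^{1/2}$, proves
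\eqref{escape}.

Now apply Lemma~\ref{flat}, with $a_1=1/8$ and $a_2=\alpha/2$, to
$\sigma_0,\sigma_0^{*2},\sigma_0^{*4},\dots$. The norms
$\|\sigma_0^{*m}*P_\rho\|_2$ are nonincreasing in $m$ and are
$O(\rho^{-3/2})$. Hence there is $N=N(\alpha)$ such that
$\|\sigma_0^{*N}*P_\rho\|_2\le\rho^{-1/8}=R^{1/2}$ for large $R$. Lift $P_\rho$
to a probability density $\tilde P_\rho$ near the identity of $SL_2(\RR)$. Then
$\Psi=\sigma^{*N}*\tilde P_\rho$ is supported in a fixed compact set $\Omega$,
and $\|\Psi\|_2\le CR^{1/2}$.

\emph{Step 3: matrix coefficients.} Write $g=n(t)\mathsf a(y)o$ with
$o\in SO(2)$. On $\Omega$, Haar measure is comparable to $dt\,(dy/y)\,do$. Put
$f_2=U(o)f_1$ and
$w_j(q)=\frac12\int_0^{2\pi}|f_j(\sqrt q\,e^{i\vartheta})|^2d\vartheta$. Then
$\int w_j\le1$, and $w_1$ is supported in $q\ge R^2/4$. By Plancherel's theorem
in $t$ and the Cauchy--Schwarz inequality in $\vartheta$,
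\[
\iint|\langle f_1,U(n(t)\mathsf a(y))f_2\rangle|^2dt\,\frac{dy}y
\le2\pi\iint w_1(q)\,y\,w_2(y^2q)\,dy\,dq\le\frac{4\pi}{R^2}.
\]
Therefore $|\langle f_1,U(\Psi)f_1\rangle|\le CR^{-1}\|\Psi\|_2\le CR^{-1/2}$.
Since $U(\Psi)=W^NU(\tilde P_\rho)$, \eqref{cont} gives
$\langle f_1,W^Nf_1\rangle\le CR^{-1/2}$. As $W\ge0$, Jensen's inequality and
\eqref{TW} yield $\|\mathcal T\|^{2N}\le CR^{-1/2}$. We take $\delta=1/(8N)$.
\end{proof}

\section{Proof of the main Theorem}

Define $\theta\in(0,1)$ by $\gamma=(1-\alpha)/(k(1-\theta))$, and put
$T_R=R^{2k(1-\theta)}$. Constants in this section may depend on the parameters
listed in Theorem~\ref{main}. The theorem will follow from the next estimate.

\begin{prop}\label{decay}
There are $\ell$ and $C$ with the following property. Let $\Lambda$ be a box
containing $\pm\ell e_1,\dots,\pm\ell e_k$. Let $|E|\le E_0+1$, let $R\ge2$ be
dyadic and let $T\le T_R$. If $a$ is a measurable function supported in
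$R/2\le|u_0|\le2R$ with $|a|\le1$, then
\[
\Big|\EE\Big[\one_{\{\Pi\le T\}}\int_\CC a(u_0)e^{-iF(E)|u_0|^2}du_0\Big]\Big|
\le CR^{-1}.
\]
\end{prop}

\begin{proof}
We may assume that $R$ is large. Write $F=F(E)$, $G'=G_{\Lambda'}(E)$ and
$\psi=-G'v$.

\emph{Step 1: a Gaussian integral.} Let
$\chi(u)=\int e^{i\Re(\bar w\cdot u)}d\mathfrak m(w)$, where $\mathfrak m$ is a
finite complex measure on $\CC^{\Lambda'}$. Define
\begin{equation}\label{J}
J(\chi)=\iint a(u_0)\exp\Big\{-iF|u_0|^2+i\Re(u_0\,\bar w\cdot\psi)
-\tfrac i4\bar w\cdot G'w\Big\}du_0\,d\mathfrak m(w).
\end{equation}
The functional $J$ is linear and $|J(\chi)|\le CR^2\|\mathfrak m\|$. The integral
in the proposition is $J(1)$.

Put $B_r=\Lambda\cap\Lambda_r$. Fix $r\ge2$ and write $S=B_r$,
$S'=S\setminus\{0\}$. Let
$A=\one_S\Delta G_{\Lambda\setminus S}(E)\Delta\one_S$. This real symmetric
matrix does not depend on the potential in $S$, and it involves only the shell
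$B_r\setminus B_{r-1}$. By the Schur complement formula, the matrix
$Q=H_{S'}-E-A$ on $S'$ is the inverse of $G'|_{S'\times S'}$. Also
$\psi|_{S'}=-Q^{-1}v$ and $F=v\cdot Q^{-1}v$. If $\chi\in C_c^\infty(\CC^{S'})$,
then
\begin{equation}\label{fresnel}
J(\chi)=\frac{\det Q}{(i\pi)^{|S'|}}\int_{\CC^S}a(u_0)\chi(u)
\exp\Big\{i\sum_{x\in S'}(\omega_x-E)|u_x|^2+i\bar u\cdot(\Delta_S-A)u\Big\}du .
\end{equation}
To see this, start from the identity
\begin{multline*}
\frac{\det Q}{(i\pi)^{|S'|}}\int_{\CC^{S'}}\chi(u)\,
e^{i\overline{(u-u_0\psi)}\cdot Q(u-u_0\psi)}du\\
=\int e^{i\Re(u_0\bar w\cdot\psi)-\frac i4\bar w\cdot Q^{-1}w}d\mathfrak m(w).
\end{multline*}
It holds with $Q+i\eta$, $\eta>0$, in place of $Q$ by Fubini's theorem, and hence
for $Q$ by dominated convergence. Expanding the square on the left gives
\eqref{fresnel}.

Let $Z$ be the quantity of Lemma~\ref{det} for $G_{\Lambda\setminus S}(E)$
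restricted to the outer boundary of $S$. By the Cauchy--Binet formula, all minors
of $A$ are at most $CZ$. Fix the integer parts $n_x=\lfloor\omega_x\rfloor$. Then
$\det Q$ is a polynomial in the variables $t_x=\omega_x-n_x$, $x\in S'$, of
degree at most one in each. If $r\le\ell$, then
\begin{equation}\label{coef}
\text{its coefficients are at most } CZ\Pi\le CZR^{2d}
\quad\text{on }\{\Pi\le T\}.
\end{equation}

\emph{Step 2: a partition of unity.} Choose, in this order, integers
\[
b\ge3+\frac4s,\qquad M\ge\frac4\delta\Big(6d+1+b+\frac4s\Big),\qquad
\ell_0\ge\frac{4M}\theta+2,
\]
with $\delta$ from Lemma~\ref{twosite}. Put $\varphi_\infty(u)=1-\varphi(u/R^b)$.
The functions $\varphi_{R'}$ with $R'\in\{1,2,4,\dots,R^b,\infty\}$ sum to one.
Assign such a value $R_x$ to each site $x\in\Lambda'$, set $R_0=R$, and put
\[
m_r=\sum_{x\in B_r}\frac{\log R_x}{\log R}\in[1,\infty].
\]
Stop at the first $r\ge\ell_0$ for which
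\[
m_r=\infty\qquad\text{or}\qquad m_r\le(1+\delta/4)\,m_{r-2}.
\]
Before stopping, $m_r$ grows exponentially, while a finite $m_r$ is at most
$b(2r+1)^d$. So the stopping radius is less than an integer depending only on
$b,\delta,\ell_0,d$. This integer is our $\ell$.

The decision to stop at $r$ depends only on the values in $B_r$. Summing over the
values outside $B_r$, we write $1$ as a sum of at most $C(\log R)^C$ functions
\[
\chi(u)=\prod_{x\in B_r\setminus\{0\}}\varphi_{R_x}(u_x),
\]
one for each stopped configuration. It suffices to prove, for each of them,
\begin{equation}\label{goal}
\big|\EE[\one_{\{\Pi\le T\}}J(\chi)]\big|\le CR^{-2}.
\end{equation}
The measure representing $\chi$ has bounded total variation and bounded first
moment, so $|J(\chi)|\le CR^2$. We use the following observation three times. If
$\EE\tilde Z^s\le C$, then
\begin{equation}\label{interp}
|Y|\le C\min\{R^2,\tilde ZR^{-4/s}\}\quad\Longrightarrow\quad
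\EE|Y|\le CR^{2(1-s)-4}\le CR^{-2}.
\end{equation}

\emph{Step 3: the case $m_r=\infty$.} Let $R_y=\infty$, $y\in S'$, and put
$Z'=Z(G'|_{S'\times S'})$. The measure representing $\varphi_\infty(u_y)$ has
total mass zero, and it integrates $|w_y|+|w_y|^2$ to $O(R^{-b})$ in absolute
value. In \eqref{J} we may therefore subtract from the exponential its value at
$w_y=0$. By Lemma~\ref{det} the difference is at most $CZ'|w_y|(R+|w|)$. Hence
$|J(\chi)|\le CZ'R^{3-b}$, and \eqref{interp} gives \eqref{goal}.

\emph{Step 4: the case $m_r\le M$.} Let $C_0=16(d+E_0+2)$ and suppose
$\Pi\le T$. We claim that there are $y\in B_{\ell_0-1}\setminus\{0\}$ and a
neighbour $x\in\Lambda$ of $y$ such that
\begin{equation}\label{dom}
R_x\ge R^{\theta/2},\qquad
R_x>C_0\max\big\{\langle\omega_y\rangle R_y,\
R_{x'}\ (x'\in\Lambda,\ x'\sim y,\ x'\ne x)\big\}.
\end{equation}

Suppose not, and fix $e\in\{\pm e_1,\dots,\pm e_k\}$. Start at $x_0=0$. As long
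as $R_{x_j}\ge R^{\theta/2}$, put $y_j=x_j+e$. Since \eqref{dom} fails, there is
a site $x_{j+1}\in\Lambda$, equal to $y_j$ or to a neighbour of $y_j$ other than
$x_j$, with
\[
R_{x_j}\le C_0\langle\omega_{y_j}\rangle R_{x_{j+1}} .
\]
The coordinate $e\cdot x_j$ increases strictly. At most $2M/\theta$ sites of
$B_r$ have $R_x\ge R^{\theta/2}$. So the chain ends after at most $2M/\theta$
steps and stays in $\Lambda_{\ell_0-2}$. It also stays in $\Lambda$, because
$\Lambda$ is a box containing $\ell e$. Multiplying the inequalities gives
$\prod_j\langle\omega_{y_j}\rangle\ge cR^{1-\theta/2}$.

By induction, $e\cdot x_j\ge|x_j-(e\cdot x_j)e|_1$. Hence the $y_j$ are distinct
points of the open cone $\{y:e\cdot y>|y-(e\cdot y)e|_1\}$. The cones for
different $e$ are disjoint. Thus $\Pi\ge cR^{2k(1-\theta/2)}>T_R$ for large $R$,
a contradiction. This proves the claim.

In \eqref{fresnel} integrate first over $u_y$. Since $y\in B_{r-1}$, the part of
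the phase that involves $u_y$ is
\[
(\omega_y-E)|u_y|^2+2\Re(\bar u_y\Sigma),\qquad\Sigma=\sum_{x'\sim y}u_{x'} .
\]
By \eqref{dom}, on the support of the integrand we have
$R_x/4\le|\Sigma|\le3R_x$ and $|\omega_y-E|\,2R_y\le R_x/8$. After rescaling
$u_y$ by $R_y$, the phase is $R_xR_y$ times a function with bounded derivatives
whose gradient has length at least $1/4$. Repeated integration by parts bounds
the $u_y$ integral by $C_nR_y^2R^{-n\theta/2}$, for every $n$. The other
variables range over a set of volume at most $CR^{2b|S|}$. Taking $n$ large and
using \eqref{coef}, we get $|J(\chi)|\le CZR^{-4/s}$ on $\{\Pi\le T\}$. Now
\eqref{interp} gives \eqref{goal}.

\emph{Step 5: the case $M<m_r<\infty$.} Here $m_r\le(1+\delta/4)m_{r-2}$.
Condition on the potential outside $S'$; this fixes $A$ and $Z$. The event
$\{\Pi\le T\}$ is then a disjoint union of cells $\prod_{x\in S'}[n_x,n_x+1)$.
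Their number is at most
$T^2(\sum_{n\in\ZZ}\langle n\rangle^{-2})^{|S'|}\le CR^{4d}$.

On each cell, expand $\det Q$ in monomials and integrate \eqref{fresnel} over the
$t_x$. The site $x$ produces the factor $e^{i(n_x-E)|u_x|^2}g_x(u_x)$, where
$g_x(u)=\int e^{it|u|^2}d\nu_x(t)$. The measure $\nu_x$ is $\mu(n_x+dt)$ or
$t\,\mu(n_x+dt)$ on $[0,1)$, so Lemma~\ref{twosite} applies to it. By
\eqref{coef}, the conditional expectation $Y$ of $\one_{\{\Pi\le T\}}J(\chi)$
satisfies
\begin{equation}\label{Ybound}
|Y|\le CZR^{6d}\sup|\mathcal I| .
\end{equation}
The supremum is over cells and monomials, and
\[
\mathcal I=\int_{\CC^S}\prod_{x\in S}h_x(u_x)
\exp\Big\{i\sum_{x\in S'}(n_x-E)|u_x|^2+i\bar u\cdot(\Delta_S-A)u\Big\}du,
\]
with $h_0=a$ and $h_x=\varphi_{R_x}g_x$ for $x\ne0$.

Fix the variables on the shell $B_r\setminus B_{r-1}$. They range over a set of
volume at most $CR^{2(m_r-m_{r-1})}$, and the term containing $A$ is now
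constant. Cut $B_{r-1}$ into the congruent layers $\{x:e_1\cdot x=j\}$,
$|j|\le r-1$. Different layers are coupled only through the terms
$2\Re(\bar u_xu_{x+e_1})$. Up to a constant factor, the remaining integral is
therefore
\[
\big\langle\iota_-,\ V_{1-r}\mathbf h_{1-r}\,\ff^\otimes\,V_{2-r}\mathbf h_{2-r}\,
\ff^\otimes\cdots\ff^\otimes\,V_{r-1}\mathbf h_{r-1}\,\iota_+\big\rangle .
\]
Here $\ff^\otimes$ is the tensor power of $\ff$ over one layer, $\mathbf h_j$ is
the product of the $h_x$ over layer $j$, and $V_j$ is multiplication by a
function of modulus one. The vectors $\iota_\pm$ are the indicators of the
polydiscs $\{|u_x|\le2R_x\}$ in the two end layers. Those layers lie in
$B_{r-1}\setminus B_{r-2}$, so
$\|\iota_-\|\,\|\iota_+\|\le CR^{m_{r-1}-m_{r-2}}$.

Group the layers into the pairs $(1-r,2-r),\dots,(r-3,r-2)$, which cover
$B_{r-2}$. Since $V_j$ commutes with $\mathbf h_j$, each pair contributes the
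norm of
\[
\mathbf h_j\ff^\otimes\mathbf h_{j+1}=\bigotimes_xh_x\ff h_{x+e_1}.
\]
By Lemma~\ref{twosite}, each tensor factor has norm at most
$C(R_xR_{x+e_1})^{-\delta}$, except the one containing the origin. We bound that
factor by a constant, which loses at most $R^{1+b}$. All remaining operators are
bounded. Since $m_{r-2}>M/2$, we obtain
\[
|\mathcal I|\le CR^{2(m_r-m_{r-2})-\delta m_{r-2}+1+b}
\le CR^{-\delta m_{r-2}/2+1+b}\le CR^{-\delta M/4+1+b}.
\]
By \eqref{Ybound} and the choice of $M$, $|Y|\le CZR^{-4/s}$. A last use of
\eqref{interp} proves \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $\Lambda$ be a box, $|E|\le E_0+1$, $0<\epsilon\le1$ and $X=X(E)$. Choose a
real even $f\in C_c^\infty(-1,1)$ whose Fourier transform is nonnegative, and at
least $1$ on $[-1,1]$. Then
\[
\one_{\{|X|\le\epsilon\}}\le\epsilon\int_\RR f(\epsilon q)e^{iqX}dq
=\frac{2\epsilon}\pi\Re\sum_RJ_R,
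\]
where the sum is over dyadic $1\le R\le2\epsilon^{-1/2}$ and
\[
J_R=\int_\CC f(\epsilon|u|^2)\varphi_R(u)e^{iX|u|^2}du .
\]
The term $J_1$ is bounded. Let $R\ge2$, and recall that neither $\Pi$ nor $F$
depends on $\omega_0$. Averaging first over $\omega_0$ and applying
Proposition~\ref{decay}, we get
\[
\big|\EE[\one_{\{\Pi\le\min(T,T_R)\}}J_R]\big|\le CR^{-1}.
\]
On the event $\{T_R<\Pi\le T\}$ we integrate by parts in $q=|u|^2$. This gives
$|J_R|\le CR^2(1+R^2|X|)^{-2}$, and so $\EE_{\omega_0}|J_R|\le CR^{2-2\alpha}$ by
Hypothesis~\ref{hyp1}. The inequality $T_R<\Pi$ is the same as
$R^{2-2\alpha}<\Pi^\gamma$. Summing the geometric series in $R$ gives
\[
\PP(|X(E)|\le\epsilon,\ \Pi\le T)\le
C\,\EE\min\{\epsilon^\alpha,\ \min(\Pi,T)^\gamma\epsilon\}.
\]
Insert this in \eqref{avg} for $|E'-E|\le1$, where $E$ is now the centre of $I$.
The remaining $E'$ contribute at most $8\epsilon$. This proves \eqref{mainest}
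for boxes when $|I|\le2$, and for longer intervals it is trivial. The case
$\Lambda=\ZZ^d$ follows as in Lemma~\ref{average}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Take $k=d$ and $\Lambda=\ZZ^d$. For finite $T$, the left side of \eqref{mainest}
is a measure in $I$ with a locally bounded density. These measures increase to
$\nn$, so $\nn$ is absolutely continuous. For $T=\infty$, the right side of
\eqref{mainest} is $o(|I|^\alpha)$ by dominated convergence. Hence
$D^\alpha_\nn\equiv0$, and the statement about $\zeta_L$ in (a) follows. For
$\xi_L$, each site at distance more than $\ell$ from the boundary contributes
$o(L^{-d})$, uniformly. The other $O(L^{d-1})$ sites contribute $O(L^{-d})$ each,
by \eqref{wegner}.

Now assume \eqref{tail}. For $0\le t\le1$,
\[
\min\{|I|^\alpha,\Pi^\gamma|I|\}\le\Pi^{t\gamma}|I|^{\alpha+t(1-\alpha)},
\]
and $\EE\Pi^{t\gamma}<\infty$ if $t\gamma<p$. Take $\gamma$ close to
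$(1-\alpha)/k$. For $\Lambda$ and $I$ as in Theorem~\ref{main} we obtain
\begin{equation}\label{kappak}
\EE\langle\delta_0,\one_I(H_\Lambda)\delta_0\rangle\le C|I|^{\kappa_k}
\quad\text{whenever }0<\kappa_k\le1,\ \kappa_k<\alpha+kp .
\end{equation}
For $k=0$ this holds by \eqref{wegner}. The case $k=d$ gives the assertions about
$\nn$ and $\zeta_L$.

For $\xi_L$, choose exponents $\kappa_k>k\kappa'/d$ allowed in \eqref{kappak},
for $0\le k\le d$, and let $\ell$ be the largest of the corresponding radii. Say
that $x\in\Lambda_L$ has \emph{type} $k$ if exactly $k$ of its coordinates
satisfy $|x_i|\le L-\ell$. There are $O(L^k)$ sites of type $k$. By translation
and permutation of the axes, they contribute $O(L^{k-d\kappa_k/\kappa'})=o(1)$ in
total.
\end{proof}

\section{Examples}

The lower bounds come from the following lemma.

\begin{lemma}\label{barrier}
There is $C_1=C_1(d,\alpha,K,E_0)$ such that, if $|E|\le E_0$, $t>0$ and
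$C_1t^{-2}\le\epsilon\le1$, then
\[
\nn([E-2\epsilon,E+2\epsilon])\ge\tfrac14\,\mu([E-\epsilon,E+\epsilon])\,
\mu([t,t+1])^d\,\mu([-t-1,-t])^d .
\]
\end{lemma}

\begin{proof}
Let $\Lambda$ be a large cube centred at $0$, and let $\mathcal Y$ be the set of
neighbours of $0$. Condition on values
\[
\omega_0\in[E-\epsilon,E+\epsilon],\qquad\omega_{e_i}\in[t,t+1],\qquad
\omega_{-e_i}\in[-t-1,-t]\qquad(1\le i\le d),
\]
and put $z=\omega_0+i\epsilon$. No two sites of $\mathcal Y$ are adjacent, so
\[
F(z)=v\cdot\big(\operatorname{diag}(\omega_y-z)_{y\in\mathcal Y}-A(z)\big)^{-1}v .
\]
Each entry of $A(z)$ is a sum of boundedly many entries of
$G_{\Lambda\setminus(\mathcal Y\cup\{0\})}(z)$. By Lemma~\ref{det}, we have
$\|A(z)\|\le C$ with conditional probability at least $1/2$.

On that event the matrix being inverted is $t\mathsf D+O(1)$, where $\mathsf D$
is diagonal with $d$ entries $+1$ and $d$ entries $-1$. Its inverse is
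$t^{-1}\mathsf D+O(t^{-2})$, and $v\cdot\mathsf Dv=0$. Hence
$|F(z)|\le\epsilon/5$ if $C_1$ is large. Since
$G_\Lambda(0,0;z)=(-i\epsilon-F(z))^{-1}$, the spectral measure $\varrho$ of
$\delta_0$ satisfies
\[
\frac34\le\epsilon\Im G_\Lambda(0,0;z)
=\int\frac{\epsilon^2\,d\varrho(E')}{(E'-\omega_0)^2+\epsilon^2}
\le\frac12+\frac12\,\varrho([\omega_0-\epsilon,\omega_0+\epsilon]).
\]
So $\varrho([E-2\epsilon,E+2\epsilon])\ge1/2$. Take expectations and let
$\Lambda$ increase to $\ZZ^d$. A lower bound on a closed interval survives the
weak limit.
\end{proof}

We recall that $\mu_0$ is $\alpha$-H\"older, and that
$\mu_0([E-\epsilon,E+\epsilon])\ge c\epsilon^\alpha$ for $E\in\mathcal C$ and
$\epsilon\le1$.

\begin{proof}[Proof of Theorem~\ref{sharp}(a)]
The second part of \eqref{mup} has bounded density and tails $O(t^{-p})$. So
\eqref{tail} holds, and Hypothesis~\ref{hyp1} holds with
$K=O(\lambda^{-\alpha})$. Apply Lemma~\ref{barrier} with $t=\lambda2^j$, where
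$j\ge1$ is the least integer such that $C_1t^{-2}\le\epsilon$. Each of the
intervals $\pm[t,t+1]$ has measure at least $c2^{-jp}\ge c'\epsilon^{p/2}$. This
gives the lower bound $c\epsilon^{\alpha+dp}$. The upper bound is
Corollary~\ref{cor}(b).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{norate}]
Choose $t_j\ge2$, $j\ge0$, such that $t_{j+1}>t_j+1$ and such that
$\phi(\epsilon)\le2^{-3dj}$ whenever $j\ge1$ and $\epsilon\le1/t_{j-1}$. Take
\[
d\mu=\tfrac12\,d\mu_0+\sum_{j\ge1}2^{-j-2}\,\one_{[t_j,t_j+1]}(|t|)\,dt .
\]
For small $\epsilon$, let $j$ be the least index with
$C_1t_j^{-2}\le\epsilon/2$. Then $j$ is large and $\epsilon\le1/t_{j-1}$.
Lemma~\ref{barrier} gives
$\nn([E-\epsilon,E+\epsilon])\ge c2^{-2dj}\epsilon^\alpha
\ge\phi(\epsilon)\epsilon^\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sharp}(b)]
Hypothesis~\ref{hyp2} holds for large $\lambda$ because
$K=O(\lambda^{-\alpha})$. The interval $I_L$ exists since $\nn$ has no atoms, and
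part (a) gives $\epsilon_L=L^{-d/\kappa+o(1)}$. We follow Minami's scheme
\cite{M}, with the counting argument of \cite{CGK}. Periodic boundary conditions
on the small cubes keep boundary states from dominating the count.

Let $l=\lceil(\log L)^2\rceil$. Pack $\Lambda_L$ with disjoint cubes $\mathsf C$
of side $l^2$, leaving $O(L^{d-1}l^2)$ sites uncovered. Let
$H^{\rm per}_{\mathsf C}$ be the periodic operator on $\mathsf C$. The variables
$Y_{\mathsf C}=\Tr\one_{I_L}(H^{\rm per}_{\mathsf C})$ are independent and
identically distributed.

\emph{Locality.} Let $\tilde H$ be $H$, $H_{\Lambda_L}$ or
$H^{\rm per}_{\mathsf C}$, and suppose that $x+\Lambda_{l+1}$ lies in the set on
which $\tilde H$ acts. We claim that, for every $n$,
\begin{equation}\label{local}
\EE\big|\langle\delta_x,\one_{I_L}(\tilde H)\delta_x\rangle
-\langle\delta_x,\one_{I_L}(H_{x+\Lambda_l})\delta_x\rangle\big|=O(L^{-n}).
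\end{equation}
Replace $\one_{I_L}$ by its convolution with the Poisson kernel of width
$\eta\le1$. The error at energy $E'$ is at most
$C\min\{1,\eta/\operatorname{dist}(E',\partial I_L)\}$. By Lemma~\ref{average},
its contribution in expectation is $O(\eta^\alpha)$. The resolvent identity and
Hypothesis~\ref{hyp2} bound the expected difference of the two smoothed terms by
$C\eta^{-2}l^de^{-cl}$. Taking $\eta=L^{-n/\alpha}$ proves \eqref{local}.

By \eqref{local}, each site as above has expected weight $\nn(I_L)+O(L^{-n})$.
Translation invariance on the torus extends this to every site of $\mathsf C$ for
$H^{\rm per}_{\mathsf C}$. In particular $\sum_{\mathsf C}\EE Y_{\mathsf C}\to\tau$.

\emph{Boundary sites.} For $H_{\Lambda_L}$ we must also treat the sites within
distance $l+1$ of the complement of $\Lambda_L$. We use \eqref{kappak} and the
types introduced after it. There are $O(L^{d-1}l)$ such sites of type $d$, and
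their total weight tends to zero if $\kappa_d$ is close to $\kappa$. For $k<d$ we
have $\alpha+kp>k\kappa/d$, so we may take $\kappa_k>k\kappa/d$. The sites of
type $k$ then have total weight $O(L^k\epsilon_L^{\kappa_k})=o(1)$.

All but $o(L^d)$ sites of $\Lambda_L$ satisfy $x+\Lambda_{l+1}\subset\mathsf C$
for some $\mathsf C$. On these sites we compare the operators by \eqref{local}.
The others have total expected weight $o(1)$ for each operator. Thus
\[
\EE\Big|\xi_L(I_L)-\sum_{\mathsf C}Y_{\mathsf C}\Big|
+\EE\Big|\zeta_L(I_L)-\sum_{\mathsf C}Y_{\mathsf C}\Big|\longrightarrow0 .
\]

\emph{Double occupation.} Let $Y^x_{\mathsf C}$ be the count obtained on
replacing $\omega_x$ by an independent copy. Rank one interlacing gives
$Y_{\mathsf C}-1\le Y^x_{\mathsf C}$. Averaging first over $\omega_x$ and using
\eqref{wegner},
\[
\EE\,Y_{\mathsf C}(Y_{\mathsf C}-1)\le\sum_{x\in\mathsf C}
\EE\big[\langle\delta_x,\one_{I_L}(H^{\rm per}_{\mathsf C})\delta_x\rangle\,
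Y^x_{\mathsf C}\big]\le Cl^{2d}\epsilon_L^\alpha\,\EE Y_{\mathsf C}.
\]
Since $l^{2d}\epsilon_L^\alpha\to0$, we get
$\sum_{\mathsf C}\PP(Y_{\mathsf C}\ge2)\to0$ and
$\sum_{\mathsf C}\PP(Y_{\mathsf C}=1)\to\tau$. The number of cubes tends to
infinity, so $\sum_{\mathsf C}Y_{\mathsf C}$ converges in distribution to a
Poisson variable with mean $\tau$.
\end{proof}

\end{document}
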